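\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Bayesian adaptive bandwidths for extended-beta kernels can be universally consistent but cannot adapt to smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The multiple extended-beta kernel (MEBK) estimator, with an estimated support and Bayesian adaptive bandwidths, has been proposed as a single method for all densities. We study it with its random support and its dependent bandwidths, under an arbitrary sequence of priors. We first prove an $L^1$-consistency theorem that assumes nothing about the density. We then show that no sequence of proper priors gives consistency for all densities, whereas the flat prior on the inverse bandwidths does so in every dimension, with no tuning sequence. In dimension one we characterize all sequences of priors with this property. Finally, we prove that no sequence of priors, proper or not, attains the minimax rate on two different H\"older classes.
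\end{abstract}

\section{Introduction and motivation}

The estimator of Rosenblatt (1956) and Parzen (1962) is biased near the edges of a bounded support. This led to asymmetric kernels, such as the beta kernel of Chen (1999), and to the associated kernels of Kokonendji and Som\'e (2018). Among these, the extended-beta kernel of Libengu\'e and Kokonendji (2017) has the endpoints of its support as free parameters.

A popular bandwidth selector in this literature goes back to Brewer (2000); see also Zougab et al.\ (2014) and Som\'e and Kokonendji (2022). Each observation receives its own bandwidth, namely a posterior mean in which the leave-one-out estimate at that observation serves as the likelihood. Som\'e, Kokonendji and Libengu\'e Dob\'el\'e-Kpoka (2025), henceforth SKL, combine this selector with products of extended-beta kernels on a box estimated from the sample extremes. They present the method as universal, whether or not the true support is bounded, and as a fast alternative to cross-validation. Their evidence for both points is numerical. Their limit theorems concern a known compact support and nonrandom bandwidths.

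Two questions follow. Is there a prior for which the method is consistent for every density? Is there one for which it learns how much to smooth? We answer both in every dimension. The answer to the first is yes, but only among improper priors (Theorem \ref{th:univ}); on the line we find all priors that work (Theorem \ref{th:crit}). The answer to the second is no (Theorem \ref{th:adapt}).

The closest earlier consistency results for all densities are those of Devroye and Penrod (1984), for one data-dependent bandwidth, and Devroye (1985), for nearest-neighbour bandwidths. Neither covers posterior means or a kernel that depends on the sample range. Kulasekera and Padgett (2006) study a related Bayesian selector attached to the target point. The minimax theory of asymmetric kernels concerns nonrandom bandwidths (Bertin et al., 2023; Ouimet, 2026) or Lepski-type rules (Bertin and Klutchnikoff, 2014). We know of no earlier theorem on the Bayesian adaptive estimator that holds for all densities or for all priors.

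Section \ref{sec:def} defines the estimator. Section \ref{sec:main} gives the consistency theorem, Section \ref{sec:univ} treats universality, and Section \ref{sec:adapt} treats adaptation. Section \ref{sec:concl} contains final remarks, and all proofs are in Section \ref{sec:proofs}.

\section{MEBK estimators on the sample range}\label{sec:def}

Let $a<b$, $D=b-a$ and $V(x)=(x-a)(b-x)$. For $x\in(a,b)$ and $h>0$, the extended-beta kernel $EB_{x,h,a,b}$ is the beta density on $[a,b]$ with shapes $1+(x-a)/(Dh)$ and $1+(b-x)/(Dh)$. We set it to zero for $x\notin(a,b)$. Differentiating its logarithm in $u$ gives
\begin{equation}\label{eq:EB}
EB_{x,h,a,b}(u)=H(x,h)\,e^{-B(x,u)/h},\qquad B(x,u)=\int_x^u\frac{v-x}{V(v)}\,dv,
\end{equation}
where $H(x,h)$ is its value at the mode $u=x$.

Let $X_1,\dots,X_n$ be iid with an arbitrary density $f$ on $\R^d$, where $n\ge 2d+4$. Put $a_\ell=\min_iX_{i\ell}$ and $b_\ell=\max_iX_{i\ell}$. We write $V_\ell,B_\ell,H_\ell$ for the corresponding functions, and
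$$K_{x,h}(u)=\prod_{\ell=1}^dEB_{x_\ell,h_\ell,a_\ell,b_\ell}(u_\ell).$$
Let $\I$ index the observations in the open box $\T_n=\prod_\ell(a_\ell,b_\ell)$. The others number at most $2d$, and $K_{x,h}$ vanishes at them.

A \emph{prior} is a nonzero, nonrandom measure $\pi$ on $(0,\infty)^d$ such that $\int(1+|h|)\exp(-\varepsilon\sum_\ell 1/h_\ell)\,\pi(dh)<\infty$ for all $\varepsilon>0$. This makes the integrals below finite almost surely. The prior is \emph{proper} if it has finite mass. Given priors $\pi_n$, define for $i\in\I$
\begin{equation}\label{eq:h}
L_i(h)=\frac1{n-1}\sum_{j\ne i}K_{X_i,h}(X_j),\qquad
\widetilde h_i=\frac{\int h\,L_i(h)\,\pi_n(dh)}{\int L_i(h)\,\pi_n(dh)}.
\end{equation}
The MEBK estimator and its normalized version are
\begin{equation}\label{eq:f}
\widehat f_n(x)=\frac1n\sum_{i\in\I}K_{x,\widetilde h_i}(X_i),\qquad
\widetilde f_n=\widehat f_n\Big/\int\widehat f_n .
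\end{equation}
These are the definitions of SKL, with the exact posterior mean and with the sample range as the support. SKL also suggest a slightly enlarged box, which we do not consider. The actual width of the $i$th kernel in direction $\ell$ is
$$\sigma_{i\ell}=\{\widetilde h_{i\ell}V_\ell(X_{i\ell})\}^{1/2}.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $A\asymp A'$ when $A/A'$ and $A'/A$ are bounded, and $A\asymp_PA'$ when they are bounded in probability. Also $\bar h=h\wedge1$, and $\varphi_\sigma$ is the centred Gaussian density with independent coordinates of standard deviations $\sigma_\ell$.

\section{Main properties under an arbitrary prior}\label{sec:main}

The following facts about the univariate kernel are used in all the proofs.

\begin{lemma}\label{lem:kernel}
Uniformly in $a<x,u<b$ and $h>0$:

(i) $H(x,h)\asymp\{\bar hV(x)+\bar h^2D^2\}^{-1/2}$ and $|\partial_x\log H(x,h)|\le (x-a)^{-1}+(b-x)^{-1}$;

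(ii) $\int|(h\partial_h)^kEB_{x,h,a,b}(u)|\,dx\le C$ for $k=0,1,2$;

(iii) with $\sigma^2=hV(u)$, we have $\int|EB_{x,h,a,b}(u)-\varphi_\sigma(x-u)|\,dx\to0$ as $\sigma/\min(u-a,b-u)\to0$.
\end{lemma}

We make two assumptions on the width of a typical kernel. The event $1\notin\I$ has vanishing probability and is ignored.
\begin{description}
\item[(a1)] $\max_\ell\sigma_{1\ell}\to0$ in probability.
\item[(a2)] $n\prod_\ell\sigma_{1\ell}\to\infty$ in probability.
\end{description}

\begin{theorem}\label{th:cons}
Let $f$ be any density on $\R^d$ and $(\pi_n)$ any sequence of priors. Under \emph{(a1)} and \emph{(a2)},
$$\E\|\widehat f_n-f\|_1\to0\qquad\text{and}\qquad\E\|\widetilde f_n-f\|_1\to0.$$
\end{theorem}

For general variable bandwidths these two assumptions are not enough: widths that alternate between two scales on a fine grid leave a nonvanishing bias. The proof shows that no prior can produce such behaviour.

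\section{Universal Bayesian adaptive bandwidth selectors}\label{sec:univ}

Call $(\pi_n)$ \emph{universal} if $\E\|\widehat f_n-f\|_1\to0$ for every density $f$ on $\R^d$. SKL use independent inverse-gamma priors with shape $\alpha=n^{2/5}$ and a fixed scale $\beta$. We instead fix the shape, set the scale to zero, and truncate:
$$\pi^{(\alpha)}(dh)=\prod_{\ell=1}^dh_\ell^{-\alpha-1}\one_{(0,1]}(h_\ell)\,dh_\ell,\qquad\alpha\in\R .$$

\begin{theorem}\label{th:univ}
(i) In no dimension is a sequence of proper priors universal.

(ii) The constant sequence $\pi_n=\pi^{(\alpha)}$ is universal if and only if
$$\tfrac12<\alpha\le1\quad(d=1),\qquad\qquad\alpha>\tfrac12\quad(d\ge2).$$
In these cases, for every density $f$,
\begin{equation}\label{eq:width}
\sigma_{1\ell}^2\asymp_P
\begin{cases}
n^{-2\alpha},&d=1,\ \alpha<1,\\
n^{-2}\log n,&d=1,\ \alpha=1,\\
(\log n)^{-2\alpha-1},&d\ge2.
\end{cases}
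\end{equation}
\end{theorem}

In particular $\pi^{(1)}$, which is Lebesgue measure on the inverse bandwidths $1/h_\ell\in[1,\infty)$, is universal in every dimension. Although it does not involve $n$, the widths shrink. Their order does not depend on how fast the sample range grows.

On the line there is an exact criterion. For $s\in(0,1]$, $\lambda>0$ and $\theta\in\{1/2,1\}$, put $\omega_\theta(h)=(1\wedge s/\bar h)^\theta$ and
$$Q_{n,\theta}(s,\lambda)=\frac{\int h\,\omega_\theta(h)\,e^{-\lambda s/(n^2h)}\,\pi_n(dh)}{\int\omega_\theta(h)\,e^{-\lambda s/(n^2h)}\,\pi_n(dh)} .$$

\begin{theorem}\label{th:crit}
For $d=1$, a sequence of priors is universal if and only if, for every $\lambda>0$,
$$\mathrm{(u1)}\ \sup_{0<s\le1}\frac{Q_{n,1/2}(s,\lambda)}{s}\to0
\qquad\text{and}\qquad
\mathrm{(u2)}\ \inf_{0<s\le1}\frac{n^2Q_{n,1}(s,\lambda)}{s}\to\infty .$$
\end{theorem}

Here $1/s$ represents the size of $V$ in the bulk of the data. Condition (u1) excludes oversmoothing, for which two equally long tails are the worst case. Condition (u2) excludes undersmoothing, for which a single long tail is the worst case.

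The next result shows that the failure of proper priors occurs for familiar densities. It also shows that a universal prior can reproduce the usual bandwidth on bounded supports.

\begin{proposition}\label{prop:ex}
(i) Let $d=1$ and let $\pi_n$ be inverse-gamma with shape $n^{2/5}$ and fixed scale. If $f$ is a Student density with $\nu<5$ degrees of freedom, then $\liminf\E\|\widehat f_n-f\|_1\ge1$.

(ii) Let $d\ge1$ and $h_n=n^{-2/(d+4)}$. The sequence
$$\pi_n=\delta_{(h_n,\dots,h_n)}+h_n\,n^{-2}(\log n)^{4-3d}\,\pi^{(1)}$$
is universal. For every $f$ with bounded support it gives $\widetilde h_{1\ell}/h_n\to1$ in probability.
\end{proposition}

\section{Impossibility of adaptation to smoothness}\label{sec:adapt}

Let $R_n(f)$ be the mean integrated squared error of either estimator in \eqref{eq:f}. For $r>0$ and a density $f_0\ge1/2$ on $[0,1]^d$, let $\Sigma_r(f_0)$ be the set of densities $f$ on $[0,1]^d$ such that $f-f_0$ has H\"older norm of order $r$ at most one.

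\begin{theorem}\label{th:adapt}
There are $c=c(d,r)>0$ and $n_0=n_0(d)$ such that, for every $n\ge n_0$, every prior and every such $f_0$,
\begin{equation}\label{eq:trade}
\sup_{f\in\Sigma_r(f_0)}R_n(f)\ge c\,\{1+nR_n(f_0)\}^{-2r/d}.
\end{equation}
In particular, let $r<r'$. If $R_n(f_0)=O(n^{-2r'/(2r'+d)})$ at the single density $f_0$, then the supremum is at least a constant times $n^{-2r/(2r'+d)}$. Hence no sequence of priors attains the minimax rates $n^{-2r/(2r+d)}$ on $\Sigma_r(1)$ and $n^{-2r'/(2r'+d)}$ on $\Sigma_{r'}(1)$ together.
\end{theorem}

For example, take $d=1$ and any priors giving the usual rate $n^{-4/5}$ at the uniform density. On the Lipschitz ball their rate is no better than $n^{-2/5}$, while the minimax rate is $n^{-2/3}$. This is the loss incurred by a nonrandom bandwidth tuned to the wrong smoothness. Other selectors avoid it: see Stone (1984) for cross-validation with classical kernels, and Bertin et al.\ (2019) for adaptation on the cube.

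\begin{remark}
The proof is unchanged if the true cube replaces the sample range. Of the selector, it uses only that each $\widetilde h_{i\ell}$ is a ratio of two sums over $j$ of positive functions of $(X_i,X_j)$. It therefore also covers the closed-form approximation in Theorem 4.1 of SKL, and priors that depend on the location $X_i$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The universality that SKL aimed for holds with their kernel and their selector, provided the prior is a suitable improper one. The selector then finds the scale of the data inside a sample range of any size. It cannot find the smoothness of the density, whatever the prior. For that, the prior would itself have to be learned from the sample.

We have not proved convergence rates for the universal priors. The widths \eqref{eq:width} are far from the usual order $n^{-1/(d+4)}$, and Proposition \ref{prop:ex}(ii) concerns the bandwidth, not the risk. The characterization of all universal priors for $d\ge2$ also remains open.

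\section{Appendix: Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Put $m=1/h$, $p=(x-a)/D$ and $G(z)=\Gamma(z+1)z^{-z}e^z$. Then
$$H(x,h)=\frac{(m+1)G(m)}{D\,G(mp)\,G(m-mp)} .$$
By Stirling's formula, $G(z)\asymp(1+z)^{1/2}$, and $G(z)\sim(2\pi z)^{1/2}$ at infinity. The standard bounds
$$0<(\log\Gamma)'(z+1)-\log z<\frac1{2z},\qquad \frac1{z+1}<(\log\Gamma)''(z+1)<\frac1z$$
show that $0<z\partial_z\log G<1/2$ and that $(z\partial_z)^2\log G$ is bounded. This gives (i), and also $|(h\partial_h)^k\log H|\le C$ for $k=1,2$.

For $k=0$ and $h\ge1$, (ii) follows from $H\asymp1/D$. For $h<1$ let $\vartheta(x)=\arcsin\sqrt p$, so that $d\vartheta=dx/\{2\sqrt{V(x)}\}$. The quantity $B(x,u)$ is the Kullback--Leibler divergence between the Bernoulli laws with parameters $p$ and $(u-a)/D$. It dominates their squared Hellinger distance, hence $c\{\vartheta(x)-\vartheta(u)\}^2$. Therefore
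\begin{equation}\label{eq:dom}
EB_{x,h,a,b}(u)\,dx\le Ch^{-1/2}e^{-c\{\vartheta(x)-\vartheta(u)\}^2/h}\,d\vartheta(x),
\end{equation}
which settles $k=0$. For $k=1,2$, the integrand in (ii) is at most $C(1+B/h)^2H(x,h)e^{-B/h}\le C\,EB_{x,2h,a,b}(u)$.

For (iii), put $x=u+\sigma z$. Uniformly for bounded $z$ we have $V(x)/V(u)\to1$, $B/h\to z^2/2$, and $mp(1-p)=V(x)V(u)/(D\sigma)^2\to\infty$. Thus $\sigma H(x,h)\to(2\pi)^{-1/2}$. By \eqref{eq:dom}, the region $|z|>A$ has limiting mass at most $Ce^{-cA^2}$.
\end{proof}

\subsection*{Conditioning on the extremes}

Let $\T$ be the smallest open box, possibly unbounded, that has probability one. Almost surely the endpoints of $\T_n$ converge to those of $\T$. Given $\I$ and $(X_j)_{j\notin\I}$, the remaining observations are iid with density $f_n=f\one_{\T_n}/\int_{\T_n}f$.

We work in this \emph{conditional model}. There the boxes are nonrandom, $\|f_n-f\|_1\to0$, and $f_n\le2f$ for large $n$. The sample size lies between $n-2d$ and $n$; this affects no estimate, and we denote it by $n$. Assumptions (a1) and (a2) hold in the conditional model almost surely along a further subsequence of any subsequence. Conclusions transfer back by bounded convergence, since $\|\widehat f_n\|_1\le C$ by Lemma \ref{lem:kernel}(ii).

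Fix $x^0\in\T$ and put $\rho_\ell^2=V_\ell(x^0_\ell)$. For large $n$,
\begin{equation}\label{eq:rho}
\rho_\ell\ge c,\qquad 2\rho_\ell\le b_\ell-a_\ell\le C\rho_\ell^2 .
\end{equation}
Define $y=y(x,u)\in\R^d$ by
$$y_\ell=(u_\ell-x_\ell)\left\{\int_0^1\frac{\rho_\ell^2\,t\,dt}{V_\ell(x_\ell+t(u_\ell-x_\ell))}\right\}^{1/2},
\quad\text{so that}\quad B_\ell(x_\ell,u_\ell)=y_\ell^2/\rho_\ell^2 .$$
The polynomial $V_\ell/\rho_\ell^2$ converges coefficientwise to one that is positive on the $\ell$th side of $\T$. So $y$ converges in $C^1$ on compact subsets of $\T\times\T$. Moreover $\partial y_\ell/\partial u_\ell>0$, also in the limit. Hence for each compact box $E\subset\T$ there is $\Lambda\ge1$ such that, for large $n$, $x\in E$ and $u\in\T_n$,
\begin{equation}\label{eq:y}
|y_\ell|\ge\Lambda^{-1}(|u_\ell-x_\ell|\wedge1),\qquad
|y_\ell|\le\Lambda|u_\ell-x_\ell|\ \text{ if }|u_\ell-x_\ell|\le1/\Lambda .
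\end{equation}

Call $k:\R^d\to[0,\infty]$ \emph{monotone} if it is a nonincreasing function of each $|y_\ell|$. Put $J(k)=\int_{[-1,1]^d}k$. By scaling, $\int_{[-z,z]^d}k$ is at most $z^dJ(k)$ for $z\ge1$, and at least $z^dJ(k)$ for $z\le1$.

With the convention $h_0=1$, define for $m=0,\dots,d$
$$W^m_x(y)=\int h_m\prod_\ell H_\ell(x_\ell,h_\ell)e^{-y_\ell^2/(\rho_\ell^2h_\ell)}\,\pi_n(dh),\qquad
S_i^m=\sum_{j\ne i}W^m_{X_i}(y(X_i,X_j)).$$
Then $\widetilde h_{i\ell}=S_i^\ell/S_i^0$. Whatever the prior, $W^m_x$ is monotone, positive and finite almost everywhere. By Lemma \ref{lem:kernel}(i),
\begin{equation}\label{eq:W}
W_x^m\le e^{C_E|x-x'|}\,W_{x'}^m,\qquad x,x'\in E .
\end{equation}

Part (i) of the next lemma plays the role of the weight condition of Stone (1977).

\begin{lemma}\label{lem:sum}
(i) For a compact box $E\subset\T$ and large $n$, we have $\int_Ek(y(x,u))\,dx\le C_EJ(k)$ for all $u\in\T_n$ and all monotone $k$.

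(ii) Given $\eta>0$ and $K\ge1$, there is $M=M(f,\eta,K)$ with the following property. For large $n$, all monotone $U$ and all $t>0$, the sum $S=\sum_{j\ge2}U(y(X_1,X_j))$ satisfies
\begin{align*}
nJ(1\wedge U/t)\ge M\quad&\Longrightarrow\quad\PP(S\ge Kt)\ge1-\eta,\\
nJ(1\wedge U/t)\le 1/M\quad&\Longrightarrow\quad\PP(S\le t)\ge1-\eta .
\end{align*}
\end{lemma}

\begin{proof}
(i) Use \eqref{eq:y} and integrate one coordinate at a time. In one variable the integral is at most
$$\int_{-1}^1k(z/\Lambda)\,dz+|E|\,k(1/\Lambda)\le(1+|E|)\,\Lambda J(k).$$

(ii) Put $k=1\wedge U/t$ and $k_j=k(y(X_1,X_j))$. Choose $E$ and $K_0$ so that $A=\{x\in E:1/K_0\le f(x)\le K_0\}$ has probability close to one. By (i),
$$\PP(X_1\in A,\ S>t)\le\E\Big[\one_A(X_1)\sum_jk_j\Big]\le2K_0C_E\,nJ(k).$$
This gives the second implication.

For the first, let $\varepsilon\le1/\Lambda$ be small. For $x\in E$ and large $n$, \eqref{eq:y} gives
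$$\E(k_2\mid X_1=x)\ge\int_{[-\varepsilon,\varepsilon]^d}k(\Lambda z)f(x+z)\,dz\ge\varepsilon^dJ(k)\,(f*\kappa)(x),$$
where $\kappa$ is a probability density on $[-\varepsilon,\varepsilon]^d$. The set $\{f*\kappa<f/2\}$ has $f$-probability at most $2\|f*\kappa-f\|_1$. This tends to zero with $\varepsilon$, uniformly in $\kappa$. At the other points of $A$, the conditional mean of $\sum_jk_j$ is at least $\varepsilon^dM/(4K_0)$, and its conditional variance is at most that mean. Since $S\ge t\sum_jk_j$, Chebyshev's inequality concludes for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Since $\|\widetilde f_n-f\|_1\le2\|\widehat f_n-f\|_1$, it suffices to treat $\widehat f_n$.

\emph{Step 1: truncation.} Fix $\eta>0$. Choose a compact box $E\ni x^0$ in $\T$ and $K_0$ so that $A=\{x\in E:f(x)\le K_0\}$ has probability greater than $1-\eta$. For a large constant $M$, define $t_m>0$ by
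$$nJ(k_m)=M,\qquad k_m=1\wedge W^m_{x^0}/t_m,$$
and put $k=\sum_{m=0}^dk_m$. Such $t_m$ exist for large $n$ by continuity. By \eqref{eq:W} and Lemma \ref{lem:sum}(ii), we can fix $M$ so that
$$\PP(X_1\in A,\ S_1^m\ge t_m\text{ for all }m)\ge1-2\eta\quad\text{for large }n.$$

By (a1) and (a2), there is $\varepsilon_n\to0$ such that $\max_\ell\sigma_{1\ell}\le\varepsilon_n/2$ and $n\prod_\ell\sigma_{1\ell}\ge2/\varepsilon_n$ with probability tending to one. Let $\chi(\sigma)\in[0,1]$ equal one under these two inequalities. Let it vanish unless $\max_\ell\sigma_\ell\le\varepsilon_n$ and $n\prod_\ell\sigma_\ell\ge1/\varepsilon_n$. We take it $C$-Lipschitz in $\log\sigma=(\log\sigma_\ell)_\ell$. Define
$$\Phi(x,s)=\chi(\sigma)\varphi_\sigma\quad\text{with}\quad\sigma_\ell^2=V_\ell(x_\ell)\frac{s_\ell\vee t_\ell}{s_0\vee t_0},$$
and, with $S_i=(S_i^0,\dots,S_i^d)$,
$$g_n=\frac1n\sum_i\one_A(X_i)\,\Phi(X_i,S_i)(\cdot-X_i).$$
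Lemma \ref{lem:kernel}(ii) and (iii) give $\limsup\E\|\widehat f_n-g_n\|_1\le C_d\,\eta$. Also $\liminf\int\E g_n\ge1-2\eta$.

The map $\log\sigma\mapsto\chi(\sigma)\varphi_\sigma$ is bounded and Lipschitz. The constants are $C$ in $L^1$ and $C(n\varepsilon_n)^{1/2}$ in $L^2$. Hence, for $p=1,2$,
\begin{equation}\label{eq:lip}
\|\Phi(x,s)-\Phi(x,s')\|_p\le C(n\varepsilon_n)^{1-1/p}\sum_m\Big(1\wedge\frac{|s_m-s_m'|}{t_m}\Big).
\end{equation}
In Steps 2 and 3, constants may depend on $E$, $K_0$ and $M$.

\emph{Step 2: variance.} Let $g_n^{(j)}$ be $g_n$ with $X_j$ deleted from every sum. By \eqref{eq:W} and \eqref{eq:lip},
$$\|g_n-g_n^{(j)}\|_2\le C(\varepsilon_n/n)^{1/2}\Big\{1+\sum_{i\ne j}\one_A(X_i)\,k(y(X_i,X_j))\Big\}.$$
Given $X_j$, the last sum has independent bounded terms. By Lemma \ref{lem:sum}(i), its mean is at most $2K_0C_E\,nJ(k)\le C$. Its second moment is therefore bounded.

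The Efron--Stein inequality states that $\operatorname{Var}Z\le\sum_j\E(Z-Z_j)^2$ whenever $Z_j$ does not depend on $X_j$ (Boucheron et al., 2013, Theorem 3.1). Applied at each point and integrated, it gives $\E\|g_n-\E g_n\|_2^2\le C\varepsilon_n$. Outside a fixed bounded neighbourhood of $E$, the mass of $g_n$ tends to zero uniformly. So $\E\|g_n-\E g_n\|_1\to0$.

\emph{Step 3: bias.} We have $\E g_n=\int_Af_n(x)\Psi_x(\cdot-x)\,dx$, where $\Psi_x=\E\{\Phi(x,S_1)\mid X_1=x\}$. We show that $\Psi_x$ is nearly constant in $x$ on the cells of a fixed partition.

Let $g$ be a continuous density with compact support in $\T$. Let $q_x$ and $q'_x$ be the densities of $y(x,X)$ when $X$ has density $f_n$ and $g$, respectively. Partition $E$ into finitely many boxes $E_r$ of diameter at most $\zeta$, and pick $x_r\in E_r$. Let $\Psi^r=\E\Phi(x_r,S')$, where $S'^m=\sum_{j\ge2}W^m_{x_r}(Y_j')$ and the $Y'_j$ are iid with density $q'_{x_r}$.

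For $x\in E_r$, couple $Y_j=y(x,X_j)$ maximally with $Y_j'$, independently in $j$. Replacing $x$ by $x_r$ in $V_\ell$ and $W^m_x$ changes $\log\sigma$ by at most $C\zeta$. By \eqref{eq:lip}, replacing the $Y_j$ by the $Y'_j$ then changes $\Phi$ in $L^1$ by at most $C\sum_j\one_{\{Y_j\ne Y_j'\}}\{k(Y_j)+k(Y'_j)\}$. Taking expectations,
$$\|\Psi_x-\Psi^r\|_1\le C\zeta+Cn\int k\,|q_x-q_x'|+Cn\int k\,|q'_x-q'_{x_r}| .$$

The first integral equals $\int k(y(x,u))\,|f_n-g|(u)\,du$. By Lemma \ref{lem:sum}(i), the corresponding term contributes at most $C\|f_n-g\|_1$ after integration over $x\in E$. For the second, the $C^1$ convergence of $y$ shows that $(x,y)\mapsto q'_x(y)$ converges uniformly on $E\times\R^d$ to a continuous function. These functions vanish for $y$ outside a fixed cube, and $n\int k$ is bounded on that cube. Choosing first $g$ close to $f$ and then $\zeta$ small, we obtain
$$\limsup_n\sum_r\int_{E_r}\|\Psi_x-\Psi^r\|_1\,dx\le\eta/K_0 .$$

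Thus $\E g_n$ is within $2\eta+o(1)$ of $\sum_r(f\one_{A\cap E_r})*\Psi^r$ in $L^1$. Each $\Psi^r$ is a subprobability mixture of Gaussians of widths at most $\varepsilon_n$. So this sum is within $o(1)$ of
$$u_n=\sum_r\Big(\int\Psi^r\Big)f\one_{A\cap E_r}.$$
Now $0\le u_n\le f$ and $\liminf\int u_n\ge1-4\eta$, whence $\limsup\|u_n-f\|_1\le4\eta$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
\emph{Step 1: universality.} Let $\alpha>1/2$ and $\gamma=2\alpha+1$. By Lemma \ref{lem:kernel}(i) and \eqref{eq:rho}, for $h\le1$ we have $H_\ell(x_\ell^0,h)\le C(\rho_\ell^2h)^{-1/2}$. A matching lower bound holds when also $\rho_\ell^2h\le1$. The substitution $\tau=\rho_\ell^2h$ then gives, for $j\in\{0,1\}$ and $|z|\le1$,
$$\int_0^1h^{j-\alpha-1}H_\ell(x_\ell^0,h)\,e^{-z^2/(\rho_\ell^2h)}\,dh\asymp\rho_\ell^{2\alpha-2j}|z|^{2j-\gamma}.$$
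The upper bound for $j=1$ uses $\alpha>1/2$. Put $P_n=\prod_\ell\rho_\ell^{2\alpha}$, $U_0=\prod_\ell|y_\ell|^{-\gamma}$ and $U_m=y_m^2U_0$. On $[-1,1]^d$ we get $W^0_{x^0}\asymp P_nU_0$ and $\rho_m^2W^m_{x^0}\asymp P_nU_m$.

The set $\{y\in[-1,1]^d:\prod_\ell|y_\ell|<v\}$ has volume of order $v\log^{d-1}(1/v)$ for small $v$. Integrating over level sets gives, as $t\to\infty$,
\begin{align*}
J(1\wedge U_0/t)&\asymp t^{-1/\gamma}\log^{d-1}t,\\
J(1\wedge U_m/t)&\asymp t^{-1/\gamma}\log^{d-2}t\qquad(d\ge2).
\end{align*}
For the second relation, integrate last in $y_m$ and use that $|y_m|^{-(\gamma-2)/\gamma}$ is integrable. For $d=1$, $J(1\wedge U_1/t)$ has order $1/t$ if $\alpha<1$ and $(\log t)/t$ if $\alpha=1$.

Lemma \ref{lem:sum}(ii) and \eqref{eq:W} now give
\begin{equation}\label{eq:S0}
S_1^0\asymp_PP_n\,(n\log^{d-1}n)^\gamma .
\end{equation}
They also show that $\rho_m^2S_1^m/P_n$ has order $n$, $n\log n$ and $(n\log^{d-2}n)^\gamma$ in probability, in the three respective cases of \eqref{eq:width}. This proves \eqref{eq:width}, hence (a1) and (a2). Theorem \ref{th:cons} applies.

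\emph{Step 2: proper priors, and $\alpha\le1/2$.} Let $n_k=2^{k+3}$. Let $f$ spread mass $1/n_k$ uniformly on each of the two sets $\pm[R_k,R_k+1]\times[0,1]^{d-1}$, for $k\ge1$. Spread the remaining mass $3/4$ uniformly on $[-1,1]\times[0,1]^{d-1}$. We choose the $R_k$ inductively.

For $n=n_k$, consider the event that exactly one observation comes from each of the two $k$th pieces and none from later pieces. Its probability is bounded below. Given this event, two observations have first coordinates $-R_k-U$ and $R_k+U'$. The joint law of $U$, $U'$ and all other coordinates in the sample does not depend on $R_k,R_{k+1},\dots$. Hold these variables and $n$ fixed, and let $R=R_k\to\infty$. For distinct $i,j\in\I$,
$$R^2B_1(X_{i1},X_{j1})\to\tfrac12(X_{i1}-X_{j1})^2>0,\qquad H_1(X_{i1},h)\asymp(R^2\bar h)^{-1/2}.$$

We claim that $R^2\widetilde h_{i1}\to\infty$. Suppose first that $\pi_n$ is proper. By \eqref{eq:EB}, $L_i(h)$ is bounded uniformly in $h$ and $R$, so the denominator in \eqref{eq:h} is bounded. On a compact set of positive prior mass, $L_i(h)\ge c/R$. Thus $\widetilde h_{i1}\ge c/R$.

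Suppose next that $\pi_n=\pi^{(\alpha)}$. Then $R^2\widetilde h_{i1}$ is a weighted average over $j$ of means of laws on $(0,R^2)$. Up to normalization and bounded factors, their densities are $\tau^{-\alpha-3/2}e^{-R^2B_1(X_{i1},X_{j1})/\tau}$. For $\alpha\le1/2$ these means tend to infinity. This proves the claim.

By Lemma \ref{lem:kernel}(i) and (ii), the mass of $\widehat f_n$ on $\{|x_1|\le1\}$ therefore tends to zero. Choose $R_k$ so large that this mass is at most $1/4$ with conditional probability at least $1/2$. Then $\E\|\widehat f_{n_k}-f\|_1$ is bounded away from zero.

\emph{Step 3: $d=1$ and $\alpha>1$.} Direct integration gives $Q_{n,1}(1,1)\asymp n^{-2}$, so (u2) fails. We conclude by Theorem \ref{th:crit}, whose proof does not use the present theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
\emph{Step 1: the likelihood.} Let $X_1$ lie in a compact interval $E\subset\T$. Take $s\in(0,1]$ with $s\rho^2\asymp1$, and put
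$$\delta=s/n^2,\qquad\tau=\rho^2h,\qquad\omega(h)=1\wedge(\bar h/s+\bar h^2D^2)^{-1/2}.$$
By Lemma \ref{lem:kernel}(i) and \eqref{eq:rho}, we have $H(X_1,h)(1\wedge\sqrt\tau)\asymp\omega(h)$ and $c\,\omega_1\le\omega\le\omega_{1/2}$. Moreover, $\omega\asymp\omega_{1/2}$ if $D\asymp\rho$, and $\omega\asymp\omega_1$ if $D\asymp\rho^2$.

Let $y_j=y(X_1,X_j)$, $N(z)=\#\{j\ge2:|y_j|\le z\}$ and $\xi=n\min_{j\ge2}|y_j|$. Suppose that $\xi\le n$ and that, for some $K\ge1$ and $p\in(0,1]$,
\begin{equation}\label{eq:count}
N(z)\le1+Knz\quad(z>0),\qquad N(z)\ge pnz/K\quad(\xi/n\le z\le1).
\end{equation}
Then, for all $h>0$,
\begin{equation}\label{eq:sand}
\frac{cp}K\,\omega(h)\,e^{-\xi^2/(n^2\tau)}\le L_1(h)\le C\Big(K+\frac1\xi\Big)\,\omega(h)\,e^{-\xi^2/(4n^2\tau)} .
\end{equation}
Indeed, $L_1(h)\asymp H(X_1,h)\,n^{-1}\sum_je^{-y_j^2/\tau}$. For the lower bound, keep the terms with $|y_j|\le\max(\xi/n,1\wedge\sqrt\tau)$. For the upper bound, factor out $e^{-\xi^2/(2n^2\tau)}$. Then use $\sum_je^{-y_j^2/(2\tau)}\le\min(n,1+CKn\sqrt\tau)$ and $(n\sqrt\tau)^{-1}e^{-\xi^2/(4n^2\tau)}\le C/\xi$.

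To verify \eqref{eq:count} we use the linear bounds for empirical distribution functions (Shorack and Wellner, 1986, Chapter 10). Let $N$ be the counting function of $m$ iid variables with continuous distribution function $F$. For each $\eta>0$ there is $K_\eta$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:lin}
N(z)\le K_\eta\,mF(z)\quad\text{and}\quad mF(z)\le K_\eta\{1+N(z)\}\quad\text{for all }z .
\end{equation}

\emph{Step 2: sufficiency.} Take $s=1\wedge\rho^{-2}$. Let $x\in\T$ be a Lebesgue point with $f(x)>0$. By \eqref{eq:y}, $\PP(|y(x,X_2)|\le z)\asymp z$ on $(0,1]$, uniformly in large $n$. So with probability arbitrarily close to one, for large $K$, \eqref{eq:count} holds with $p=1$ and $1/K\le\xi\le K$. After enlarging $K$, \eqref{eq:sand} reads
$$K^{-1}\omega_1(h)\,e^{-K\delta/h}\le L_1(h)\le K\,\omega_{1/2}(h)\,e^{-\delta/(Kh)}.$$

Let $Z_\theta(\lambda)$ be the denominator of $Q_{n,\theta}(s,\lambda)$. Both functions $\omega_\theta$ equal one on $(0,s]$. Hence (u1) and Markov's inequality give $Z_{1/2}(\lambda)\le2Z_1(\lambda)$ for large $n$. On $\{h>\delta\}$ the exponential factors are bounded below. Splitting the numerator of \eqref{eq:h} at $\delta$ yields
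$$c\,\{Q_{n,1}(s,1/K)-\delta\}\le\widetilde h_1\le\delta+C\,Q_{n,1/2}(s,K).$$
Since $\sigma_1^2\asymp\widetilde h_1/s$, conditions (u1) and (u2) imply (a1) and (a2).

\emph{Step 3: necessity of (u1).} Suppose that $Q_{n_k,1/2}(s_k,\lambda)\ge c\,s_k$ along some $n_k\to\infty$. Put $R_k=s_k^{-1/2}$. Passing to a subsequence, assume
\begin{equation}\label{eq:sub}
n_1\ge16,\qquad n_{k+1}\ge2n_k,\qquad R_j\le2R_k\quad(j<k).
\end{equation}
Let $f$ spread mass $1/n_k$ uniformly on each of $\pm[3R_k,3R_k+1]$, and the rest on $[-1,1]$. For $n=n_k$, the event $-a,b\in[3R_k,7R_k]$ has probability bounded below. We condition on it.

Take $x^0=0$, $E=[-1/2,1/2]$ and $s=s_k$. Then $9\le s\rho^2\le49$, $D\asymp\rho$, and $V\asymp\rho^2$ on $[-2,2]$. So Step 1 holds with absolute constants. The event $\{X_1\in E,\ \xi\ge14\sqrt\lambda\}$ has probability bounded below. By \eqref{eq:lin}, for large $K$ this remains true if we also require $\xi\le K$ and \eqref{eq:count} with $p=1$. On the resulting event, \eqref{eq:sand} gives $L_1\le C\omega_{1/2}\,e^{-\lambda\delta/h}$ for all $h$, and $L_1\ge c\,\omega_{1/2}$ for $h>\delta$. Thus $\widetilde h_1\ge c\{Q_{n,1/2}(s,\lambda)-\delta\}$. Consequently, for some $c_1>0$,
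\begin{equation}\label{eq:wide}
\PP(|X_1|\le1,\ \sigma_1\ge c_1)\ge c_1 .
\end{equation}

Fix $\varepsilon<c_1$, and call $i$ \emph{narrow} if $|X_i|\le1$ and $\sigma_i<\varepsilon$. For any other $i\in\I$,
$$\int_{|x|<1}K_{x,\widetilde h_i}(X_i)\,dx\le C_\varepsilon\int_{1<|x|<2}K_{x,\widetilde h_i}(X_i)\,dx .$$
To see this, note that $H(x,\widetilde h_i)$ varies by a bounded factor on $[-2,2]$. If $|X_i|\le1$, then $B(x,X_i)/\widetilde h_i\le C/\varepsilon^2$ there. If $|X_i|\ge3$, then $B(x,X_i)$ decreases as $x$ moves towards $X_i$.

Suppose that $\widehat f_n$ is consistent. Since $f$ vanishes on $1<|x|<2$, the indices that are not narrow contribute $o_P(1)$ to $\int_{-1}^1\widehat f_n$. By \eqref{eq:wide}, the expected proportion of narrow indices is at most $\int_{-1}^1f-c_1+o(1)$. By Lemma \ref{lem:kernel}(iii), each narrow kernel has mass at most $1+c_1/2$ if $\varepsilon$ is small. So $\int_{-1}^1\widehat f_n$ cannot converge to $\int_{-1}^1f$, a contradiction.

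\emph{Step 4: necessity of (u2).} Suppose that $Q_{n_k,1}(s_k,\lambda)\le Ms_k/n_k^2$. Put $R_k=1/s_k$ and arrange \eqref{eq:sub}. Let $f$ equal a small constant $p$ on $[-1,1]$. Let it spread mass $1/n_k$ uniformly on $[3R_k,3R_k+1]$, and the rest on $[-4,-3]$. For $n=n_k$, condition on the event
$$a\le-3,\qquad b\in[3R_k,7R_k],\qquad\int_a^bf\ge1/2,$$
whose probability is bounded below. With $x^0$, $E$ and $s$ as in Step 3, we have $9\le s\rho^2\le28$ and $D\asymp\rho^2$.

For $x\in E$, the variable $|y(x,X_2)|$ has density of order $p$ on a fixed interval $(0,c)$. Its distribution function is at most $Cz$. Therefore $\{X_1\in E,\ \sqrt\lambda/2\le\xi\le\sqrt\lambda\}$ has probability at least some $c(p,\lambda)>0$. Given $X_1$ and $\xi$, apply \eqref{eq:lin} with $\eta=1/2$ to the other distances. They are iid, conditioned to exceed $\xi/n$. With conditional probability at least $1/2$,
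$$\max\{1,\,cp(nz-\xi)\}\le N(z)\quad(\xi/n\le z\le1),\qquad N(z)\le1+Cnz\quad(z>0).$$
This gives \eqref{eq:count} with $K$ depending only on $\lambda$. By \eqref{eq:sand}, $cp\,\omega_1e^{-\lambda\delta/h}\le L_1\le C\omega_1$. It follows that
$$\widetilde h_1\le\delta+Cp^{-1}Q_{n,1}(s,\lambda),\qquad\text{so}\qquad\sigma_1\le C_1p^{-1/2}/n,$$
where $C_1$ depends on $\lambda$ and $M$ but not on $p$.

Let $N^*$ count the indices with $X_i\in E$ and $\sigma_i\le C_1p^{-1/2}/n$. We have shown that $\E N^*/n$ is bounded below. Let $A^*$ be the union of their intervals $[X_i-\sigma_i,X_i+\sigma_i]$. By Lemma \ref{lem:kernel}(iii), for large $n$ each of their kernels has mass at least $1/2$ on its own interval. Hence
$$\|\widehat f_n-f\|_1\ge\int_{A^*}(\widehat f_n-f)\ge\big(\tfrac12-2C_1\sqrt p\big)N^*/n .$$
For small $p$ this excludes consistency.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
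(i) Here $-a$, $b$, $\rho$ and $D$ are all $\asymp_Pn^{1/\nu}$. The prior concentrates on $h\asymp n^{-2/5}$. In that range $\rho^2h\to\infty$, and \eqref{eq:sand} gives $L_1(h)\asymp_Pn^{1/5}/\rho$ uniformly. The denominator in \eqref{eq:h} has conditional mean at most $\sup f_n$, since $K_{x,h}$ is a probability density. Hence $\rho\,n^{-1/5}=O_P(\sigma_1^2)$, and $\sigma_1\to\infty$ in probability. By Lemma \ref{lem:kernel}(i) and (ii), the expected mass of $\widehat f_n$ on any compact set tends to zero.

(ii) Let $D_0$ and $D_1$ be the contributions of the two parts of $\pi_n$ to $\int L_1\,d\pi_n$. Put $w=D_0/(D_0+D_1)$. Then $\widetilde h_{1\ell}=wh_n+(1-w)h^*_\ell$, where $h^*$ is the posterior mean under $\pi^{(1)}$.

By \eqref{eq:S0}, $D_1\asymp_Ph_n(\log n)\prod_\ell\rho_\ell^2$. For the point mass, $J(W^0_{x^0})\le C$, so $D_0=O_P(1)$ by Lemma \ref{lem:sum}(ii). Therefore $wh_n\rho_\ell^2=O_P(1/\log n)$, and (a1) follows from \eqref{eq:width}. Each part of the prior alone satisfies (a2), and $\max(w,1-w)\ge1/2$. So (a2) holds and the sequence is universal.

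If the support is bounded, so are the $\rho_\ell$. For the point mass we then have $J(W^0_{x^0})\asymp1$ and $\sup W^0_{x^0}=o(n)$, so Lemma \ref{lem:sum}(ii) gives $D_0\asymp_P1$. Thus $1-w=O_P(h_n\log n)$. Since $h_\ell^*=O_P(\log^{-3}n)$, we get $\widetilde h_{1\ell}/h_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
We show that the mean of the estimator has a bounded second derivative in $f$, uniformly in the prior. We then apply a Cram\'er--Rao argument on a hypercube of perturbations. This last device is classical; see Derumigny and Schmidt-Hieber (2023) for related bias--variance bounds. Write $f_n^*$ for the estimator under study.

\emph{Step 1: perturbations.} Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi=0$. Divide $\mathcal C=[1/4,3/4]^d$ into $q^d$ equal cubes. Let $\psi_k$ be $\psi$ transported to the $k$th cube, without change of height. For signs $e=(e_k)$, put
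$$\psi_e=\sum_ke_k\psi_k,\qquad f_t=f_0+t\psi_e\quad(0\le t\le1/4),\qquad v=\|\psi_e\|_2^2=2^{-d}\|\psi\|_2^2 .$$

Let $\Omega$ be the event that at least $2^{-d-2}n$ observations lie in $\mathcal C$, and that those outside $\mathcal C$ span a box containing $[1/8,7/8]^d$. Its probability is the same under every $f_t$, and is at least $1/2$ for $n\ge n_0(d)$. On $\Omega$, the box $\T_n$ depends only on the observations outside $\mathcal C$. Put
$$T=\one_\Omega\langle f_n^*,\psi_e\rangle,\qquad\mu_e(t)=\E_{f_t}T .$$

\emph{Step 2: deleting observations.} Work on $\Omega$. For $X_j\in\mathcal C$, let $\Delta_j$ denote the change caused by deleting $X_j$ from all sums, keeping the box and the factor $1/n$. Sums over $j$ and $k$ in this step run over such indices. We claim that
\begin{equation}\label{eq:second}
\sum_{j\ne k}|\Delta_j\Delta_kT|\le C_d .
\end{equation}

The vector $U=(\langle\widehat f_n,\psi_e\rangle,\int\widehat f_n)$ equals $n^{-1}\sum_{i\in\I}F_i$. Here $F_i$ is a function of $(\log S_i^0,\dots,\log S_i^d)$ determined by $X_i$ and the box. By Lemma \ref{lem:kernel}(ii), this function and its first two derivatives are bounded by $C_d$. For $j\ne i$, let
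$$r_{ij}=\sum_{m=0}^d\frac{W^m_{X_i}(y(X_i,X_j))}{S_i^m},\qquad\text{so that}\quad\sum_{j\ne i}r_{ij}\le d+1 .$$
We have $|\Delta_jF_i|\le Cr_{ij}$: use the derivative bound if $r_{ij}\le1/4$, and boundedness otherwise. Hence $\sum_{j\ne i}|\Delta_jF_i|\le C$. The same bound holds after one other observation has been deleted.

If $r_{ij},r_{ik}\le1/4$, the second-derivative bound gives $|\Delta_j\Delta_kF_i|\le Cr_{ij}r_{ik}$. At most $4(d+1)$ indices $j$ have $r_{ij}>1/4$. For each of them, the first-order bound before and after deleting $X_j$ gives $\sum_{k\ne i,j}|\Delta_j\Delta_kF_i|\le C$. Finally, deleting $X_i$ removes the term $F_i$, so $\Delta_i\Delta_kF_i=\Delta_kF_i$. Summing and averaging over $i$,
$$\sum_j|\Delta_jU|\le C,\qquad\sum_{j\ne k}|\Delta_j\Delta_kU|\le C .$$
This proves \eqref{eq:second} for $\widehat f_n$.

For $\widetilde f_n$, note that each kernel with $X_i\in\mathcal C$ has mass at least $c_d$. This follows from \eqref{eq:EB} and Lemma \ref{lem:kernel}(i), on integrating over $|x_\ell-X_{i\ell}|\le\bar h_\ell^{1/2}/16$. So $\int\widehat f_n\ge c$ on $\Omega$, even after two deletions. We may therefore write $T=\Theta(U)$, where $\Theta$ has bounded first and second derivatives on $\R^2$. Then
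$$|\Delta_j\Delta_kT|\le C\big(|\Delta_j\Delta_kU|+|\Delta_jU|\,|\Delta_kU|\big),$$
and \eqref{eq:second} follows.

\emph{Step 3: the second derivative.} Let $\zeta=\psi_e/f_t$, so that $|\zeta|\le4$. Differentiating the product density twice gives
$$\mu_e''(t)=\sum_{j\ne k}\E_{f_t}\{T\,\zeta(X_j)\zeta(X_k)\}.$$
The function $\zeta$ vanishes off $\mathcal C$, and $\int_{\mathcal C}\zeta f_t=0$. After the deletion of $X_j$, the statistic no longer depends on where $X_j$ lies in $\mathcal C$. So $T$ may be replaced by $\Delta_j\Delta_kT$ in each expectation. By \eqref{eq:second}, $|\mu_e''|\le C_0$ on $[0,1/4]$, with $C_0$ depending only on $d$.

\emph{Step 4: conclusion.} Let $0<t\le\min\{1/4,v/(4C_0)\}$. Suppose that $R_n(f_0)$ and all the $R_n(f_0+t\psi_e)$ are at most $vt^2/64$. By the Cauchy--Schwarz inequality,
$$\mu_e(t)-\mu_e(0)\ge\PP(\Omega)\,vt-vt/4\ge vt/4 .$$
By Step 3, $\mu_e'(0)\ge v/8$ for every $e$.

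Put $Z_k=\sum_j\psi_k(X_j)/f_0(X_j)$. Then $\mu'_e(0)=\E_{f_0}(T\sum_ke_kZ_k)$ and $\E_{f_0}(\one_\Omega Z_k)=0$. Also $\sum_k\E_{f_0}Z_k^2\le2nv$, and the $\psi_k$ are orthogonal with squared norm $v/q^d$. Averaging over the signs,
$$\frac v8\le\sum_k\E_{f_0}\big\{\one_\Omega\langle f_n^*-f_0,\psi_k\rangle Z_k\big\}
\le\Big\{\frac{v\,R_n(f_0)}{q^d}\Big\}^{1/2}(2nv)^{1/2}.$$
That is, $q^d\le128\,nR_n(f_0)$.

We may assume $R_n(f_0)<\infty$. Let $q$ be the least integer with $q^d>128\,nR_n(f_0)$. Take $t=c\,q^{-r}$, with $c=c(d,r)$ so small that $t$ is in the range above and every $f_0+t\psi_e$ lies in $\Sigma_r(f_0)$. The supposition of this step must then fail. So the supremum in \eqref{eq:trade} exceeds $vt^2/64$. Since $q^d\le C\{1+nR_n(f_0)\}$, this proves \eqref{eq:trade}. The remaining assertions follow by substitution.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
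\item Bertin, K., El Kolei, S. and Klutchnikoff, N. (2019). Adaptive density estimation on bounded domains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 1916--1947.
\item Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.} 195; arXiv:2112.03217.
\item Bertin, K. and Klutchnikoff, N. (2014). Adaptive estimation of a density function using beta kernels. \emph{ESAIM Probab. Stat.} 18, 400--417.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Brewer, M.J. (2000). A Bayesian model for local smoothing in kernel density estimation. \emph{Stat. Comput.} 10, 299--309.
\item Chen, S.X. (1999). Beta kernel estimators for density functions. \emph{Comput. Statist. Data Anal.} 31, 131--145.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1533.
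\item Devroye, L. (1985). A note on the $L_1$ consistency of variable kernel estimates. \emph{Ann. Statist.} 13, 1041--1049.
\item Devroye, L. and Penrod, C.S. (1984). The consistency of automatic kernel density estimates. \emph{Ann. Statist.} 12, 1231--1249.
\item Kokonendji, C.C. and Som\'e, S.M. (2018). On multivariate associated kernels to estimate general density functions. \emph{J. Korean Statist. Soc.} 47, 112--126.
\item Kulasekera, K.B. and Padgett, W.J. (2006). Bayes bandwidth selection in kernel density estimation with censored data. \emph{J. Nonparametr. Stat.} 18, 129--143.
\item Libengu\'e Dob\'el\'e-Kpoka, F.G.B. and Kokonendji, C.C. (2017). The mode-dispersion approach for constructing continuous associated kernels. \emph{Afr. Stat.} 12, 1417--1446.
\item Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.
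\item Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1065--1076.
\item Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \emph{Ann. Math. Statist.} 27, 832--837.
\item Shorack, G.R. and Wellner, J.A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\item Som\'e, S.M. and Kokonendji, C.C. (2022). Bayesian selector of adaptive bandwidth for multivariate gamma kernel estimator on $[0,\infty)^d$. \emph{J. Appl. Stat.} 49, 1692--1713.
\item Som\'e, S.M., Kokonendji, C.C. and Libengu\'e Dob\'el\'e-Kpoka, F.G.B. (2025). An effective estimation of multivariate density functions using extended-beta kernels with Bayesian adaptive bandwidths. arXiv:2502.05366.
\item Stone, C.J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\item Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
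\item Zougab, N., Adjabi, S. and Kokonendji, C.C. (2014). Bayesian estimation of adaptive bandwidth matrices in multivariate kernel density estimation. \emph{Comput. Statist. Data Anal.} 75, 28--38.
\end{list}

\end{document}
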